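# The Price of False Feedback in Online Conformal Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal abstainer learns when to withhold a language model's answer from user ratings of the answers it releases. Lee, Jung and Park showed that this partial feedback gives regret $O(\sqrt{T\ln H})$ over $H$ thresholds, as full feedback does. We determine how far that equivalence extends when $C$ ratings are false. Under full feedback they add $\Theta(C)$ to the minimax regret. Under partial feedback the minimax regret becomes

$$\Theta\Big(\sqrt{T\ln H}+CH\ln\big(1+\sqrt{T/C}\,/H\big)\Big).$$

In particular, when $H\ge\sqrt T$, no learner keeps the original rate beyond $O(\ln H)$ false ratings. For any finite class of abstainers, an eluder dimension $d$ replaces $H$ in the second term. When that term dominates and $T/(Cd^2)\to\infty$, the minimax regret is $(1+o(1))\,Cd\ln(T/(Cd^2))$. For unknown $C$, we characterize the attainable regret curves by a single inequality, up to constant factors and an additive $O(\sqrt{T\ln H})$. One algorithm, which caps its largest loss estimates, attains all of these curves.

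## 1 Introduction

A deployed language model can limit its errors by declining to answer when its confidence is low. The supervision for this decision often comes from users, who rate only the answers they are shown. Lee, Jung and Park [1] model this as an adversarial bandit over $H$ confidence thresholds. They observe that one rating reveals the loss of every threshold that would have answered. Using this *feedback unlocking*, their algorithm ExAUL has regret and selective risk (SR) violation $O(\sqrt{T\ln H})$. This removes the factor $\sqrt H$ paid by a generic bandit method.

That guarantee treats every rating as the truth. Real ratings can be mistaken or malicious, and [1] examines flipped labels only in experiments. A false thumbs-down is particularly harmful, because it leads the learner to abstain, and abstaining stops the feedback that would correct it. We therefore ask: *how many false ratings can an abstainer withstand, and what does the protection cost when all users are honest?*

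We answer both questions with matching bounds. First, we prove that any learner whose regret is at most $M(C)$ under $C$ false ratings must incur, on some honest stream, regret and SR violation at least

$$(1-\varepsilon)\max_{1\le m\le d}\; m\sum_{C\ge1}\ln_+\frac{T}{K\,m\,M(C)}$$

(Theorem 1). Here $K$ is a constant, and $d=H-1$ for thresholds. Second, we introduce W-ExAUL, which winsorizes the unlocked loss estimates (Theorem 2). It shows that this sum is the right price, including its leading constant (Theorem 3). Finally, we derive the minimax regret for known $C$ (Theorem 4). Feedback unlocking removes the polynomial dependence on $H$ from the honest part of the regret, but no method can remove it from the part caused by false ratings.

### 1.1 Related Work

**Online Abstention.** Observing a label only after accepting is the apple tasting model [3], and Cortes et al. [4] study online abstention with such feedback. Our loss and protocol come from [1], whose estimator is a form of Neu's implicit exploration [2]. These works assume truthful feedback. Wang et al. [5] study corrupted feedback for the different task of online conformal prediction.

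**Adversarial Bandits with Corruptions.** The closest work is by Yang et al. [6], whose attacker alters the reward of the pulled arm. For a fixed number of arms and a known budget $C$, they prove a lower bound $\Omega(\sqrt T+C)$. They match it up to logarithmic factors with a deliberately biased estimator. They also show that a sublinear unknown budget can force linear regret; see also [7].

For adversarial linear bandits in dimension $n$, Liu et al. [8] obtain $\tilde O(\sqrt{n^3T}+nC)$, and Di and Gu [9] give nearly minimax bounds. With $H$ thresholds as arms, these results carry a polynomial in $H$ in front of $\sqrt T$. Our bounds keep $\sqrt{T\ln H}$ and determine the corruption term without logarithmic slack. They also show that a logarithmic factor is necessary in the model of [6] (Proposition 1).

**Stochastic Bandits and Eluder Dimension.** With stochastic rewards, corruption terms of the form dimension times $C$ are known for linear and multi-armed bandits [8, 10, 11]. For realizable function classes there are upper bounds using the eluder dimension [12], and bounds of order $\sqrt{CT}$ [13]. We assume neither stochasticity nor realizability. We use the combinatorial eluder dimension [15] and the pigeonhole argument of Russo and Van Roy [14]. Our caps are related to bonuses that offset bias using the largest importance weight [8, 16].

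## 2 Online Risk-Controlled Abstention Under False Feedback

Let $\mathcal H$ be a class of $H\ge2$ abstainers $h:\mathcal X\to\{0,1\}$, where $h(x)=1$ means that the generated answer is released. We assume that $\mathcal H$ contains the rule $h_\emptyset\equiv0$ and that $\ln H\le T$. In the *threshold grid* of [1], $x\in[0,1)$ is a confidence score and $h_\tau(x)=\mathbf 1(x\ge\tau)$ for $\tau\in\{0,\frac1{H-1},\dots,1\}$.

Each round $t=1,\dots,T$ proceeds as follows.

1. The adversary uses the history to choose an input $x_t$ and a true error $e_t\in[0,1]$.
2. The learner sees $x_t$ and chooses $A_t\in\{0,1\}$, possibly at random.
3. If $A_t=1$, the adversary shows the learner a rating $\tilde e_t\in[0,1]$. Otherwise nothing is shown, and we set $\tilde e_t=e_t$.

A rating of 1 is a thumbs-down. Let $C^\downarrow$ count the rounds with $\tilde e_t>e_t$ (false thumbs-down), and let $C^\uparrow$ count those with $\tilde e_t<e_t$ (false thumbs-up). A *$C$-adversary* always satisfies $C^\downarrow+C^\uparrow\le C$. A $0$-adversary is *honest*.

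For a target risk $\alpha$ and a trade-off parameter $\lambda$, put $\beta=\alpha+1/\lambda$. The loss of [1] is $\lambda/(1+\lambda)$ times the loss that charges $e_t$ for answering and $\beta$ for abstaining. We drop this factor and measure regret and SR violation on the *true* errors:

$$\mathrm{Reg}_T=\sum_t A_t(e_t-\beta)-\min_{h\in\mathcal H}\sum_t h(x_t)(e_t-\beta),\qquad \mathcal V_T=\sum_tA_t(e_t-\alpha).$$

Note that $\mathrm{Reg}_T\le T$. We fix $\kappa\in(0,1/2]$ with $\kappa\le\beta\le1-\kappa$. Unspecified constants depend only on $\kappa$, and on $\varepsilon$ where it appears. We write $\ln_+y=\max\{\ln y,0\}$.

**Goal.** The *profile* of a learner is the nondecreasing function

$$M(C)=\sup_{C\text{-adversaries}}\mathbb E\,\mathrm{Reg}_T,\qquad C=0,\dots,T.$$

We want to know which profiles are attainable by a learner that is not told $C$. We also want the minimax regret $R^*(C)$, which is the infimum of $M(C)$ over learners.

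## 3 W-ExAUL: Optimal Robustness by Winsorized Feedback Unlocking

We first define the complexity measure (Section 3.1) and state the lower bound (Section 3.2). We then give the algorithm (Section 3.3) and show that the two match (Section 3.4).

### 3.1 Eluder Dimension and the Price of a Profile

Let $d$ be the largest length of a sequence $(\bar x_1,\bar h_1),\dots,(\bar x_d,\bar h_d)$ in $\mathcal X\times\mathcal H$ such that

$$\bar h_i(\bar x_i)=1\quad\text{and}\quad \bar h_i(\bar x_j)=0\ \text{ for all } j<i.\tag{1}$$

This is the combinatorial eluder dimension of $\mathcal H$ relative to $h_\emptyset$. The $\bar h_i$ are distinct and nonzero, so $1\le d\le H-1$.

The threshold grid has $d=H-1$: take the scores $\bar x_i=(i-1)/(H-1)$ and the thresholds equal to them. Context-aware classes can have $d$ much smaller than $H$. For example, a separate grid of $G$ thresholds for each of $k$ topics gives $H=G^k$ and $d=k(G-1)$.

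For a nondecreasing $\mu:\{1,\dots,T\}\to(0,\infty)$, define its *price*

$$\Lambda(\mu)=\max_{m\in\{1,\dots,d\}}\ m\sum_{C=1}^T\ln_+\frac{T}{m\,\mu(C)}.\tag{2}$$

### 3.2 Robustness-to-SR Conversion

Robustness to false ratings forces a learner to release wrong answers to honest users. See Appendix B.1 for a proof.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $K=K(\kappa,\varepsilon)\ge1$ with the following property. For every learner, with profile $M$, there is an honest adversary against which*

$$\min\{\mathbb E\,\mathrm{Reg}_T,\ \mathbb E\,\mathcal V_T\}\ \ge\ (1-\varepsilon)\,\Lambda(KM).$$

*In particular, $M(0)\ge(1-\varepsilon)\Lambda(KM)$.*

The theorem covers learners that do not follow any rule in $\mathcal H$, and its proof uses only binary errors and ratings.

The honest stream presents $\bar x_1,\dots,\bar x_m$ in consecutive blocks, with an error rate slightly above $\beta$. Suppose that the learner collects fewer than $C$ thumbs-down in some long window of block $i$. Then all of them could be false, and every answer in the window could be correct. By (1), $\bar h_i$ would profit from this window without paying for the earlier blocks. The learner must therefore test every block, at every geometric time scale.

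### 3.3 W-ExAUL and Its Guarantees

Fix $\gamma\in(0,1]$ and caps $0<u_1\le\dots\le u_T\le1/\gamma$. For a nonnegative vector $v$ with sorted entries $v_{(1)}\ge\dots\ge v_{(t)}$, define the winsorized sum

$$W(v)=\sum_{j=1}^t\min\{v_{(j)},u_j\}.$$

The largest entry receives the smallest cap.

> **Algorithm 1 (W-ExAUL).** Set $\hat L_0\equiv0$. For $t=1,\dots,T$:
>
> 1. Draw $h_t\sim p_t$, where $p_t(h)\propto\exp(-2\gamma\hat L_{t-1}(h))$.
> 2. Observe $x_t$, play $A_t=h_t(x_t)$, and compute $q_t=\sum_hp_t(h)h(x_t)$.
> 3. Set $z_t=A_t\tilde e_t/(q_t+\gamma)$.
> 4. For every $h$, set $\hat L_t(h)=W\big(h(x_1)z_1,\dots,h(x_t)z_t\big)+\beta\sum_{s\le t}(1-h(x_s))$.

If every $u_j=1/\gamma$, nothing is capped. The algorithm is then ExAUL, up to scaling, with the known loss of abstaining used in place of its estimate. Define

$$\Pi=d\sum_{j=1}^T\ln\frac1{\gamma u_j},\qquad U(C)=\sum_{j=1}^Cu_j.$$

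**Theorem 2.** *Let $\delta\in(0,1)$ and $B_\delta=4\gamma T+(\ln H+2\ln(3/\delta))/\gamma$. Against any adversary, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Reg}_T\le B_\delta+\Pi+U(C^\downarrow)+C^\uparrow,\qquad \mathcal V_T\le T/\lambda+B_\delta+\Pi+C^\uparrow.$$

*If $\gamma\ge\sqrt{\ln H/T}$, its profile satisfies*

$$M(C)\le4\gamma T+9\sqrt{T\ln H}+\Pi+U(C)+C.\tag{3}$$

See Appendix B.2 for a proof. The $j$-th false thumbs-down adds $u_j$ to the regret bound, and the learner pays $d\ln(1/(\gamma u_j))$ in advance for that limit. A false thumbs-up adds only 1. A withheld rating also adds at most 1, since it can be treated as a thumbs-up.

### 3.4 The Attainable Profiles and the Minimax Regret

A suitable choice of caps gives a converse to Theorem 1. See Appendix B.3 for a proof.

**Theorem 3.** *Let $\mu$ be positive and nondecreasing, let $\varepsilon\in(0,1]$, and put $R_\mu=(1+4\varepsilon)\Lambda(\mu)+13\sqrt{T\ln H}$. For some choice of $\gamma$ and caps, the profile of Algorithm 1 satisfies*

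$$M(0)\le R_\mu,\qquad M(C)\le R_\mu+C+6\mu(C)/\varepsilon\quad\text{for all } C\ge1.$$

*Consequently, for any learner with profile $M'$ and any $\varepsilon\le1/2$, some instance of Algorithm 1 has*

$$M(0)\le(1+10\varepsilon)M'(0)+13\sqrt{T\ln H},\qquad M(C)\le O(M'(C))+13\sqrt{T\ln H}\quad\text{for all } C\ge 1.$$

Thus the choice of caps reproduces the robustness of any learner, at all budgets simultaneously. For a single budget, we obtain the following result, proved in Appendix B.4.

**Theorem 4.** *For $1\le C\le T$, let $\Psi=Cd\ln\big(1+\sqrt{T/C}\,/d\big)$. Then*

$$\Omega(\Psi)\ \le\ R^*(C)\ \le\ 13\sqrt{T\ln H}+11\Psi.$$

*Moreover, consider any sequence of problems with $\kappa$ fixed, $T/(Cd^2)\to\infty$ and $\sqrt{T\ln H}=o(\Psi)$. Along it,*

$$R^*(C)=(1+o(1))\;Cd\,\ln\frac{T}{Cd^2}.$$

The leading term depends on the class only through $d$, and it does not depend on the target risk.

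## 4 Consequences

The claims in this section are proved in Appendices B.5 and B.6.

### 4.1 Results on Threshold Grids

**Corollary 1.** *For the threshold grid and $1\le C\le T$,*

$$R^*(C)=\Theta\Big(\sqrt{T\ln H}+CH\ln\big(1+\sqrt{T/C}\,/H\big)\Big).$$

*If a rating is instead shown in every round, and at most $C$ ratings are false, the minimax regret is $\Theta(\sqrt{T\ln H}+C)$.*

| Feedback | Order of minimax regret | Largest order of $C$ allowing regret $O(\sqrt{T\ln H})$ |
|---|---|---|
| Full | $\sqrt{T\ln H}+C$ | $\sqrt{T\ln H}$ |
| Partial, $H$ fixed | $\sqrt T+C\ln(1+T/C)$ | $\sqrt T/\ln T$ |
| Partial, $H\ge\sqrt T$ | $\sqrt{T(C+\ln H)}$ | $\ln H$ |

The main experiments of [1] use $H=1000$ and $T=30000$, so their grid has $H>\sqrt T$.

### 4.2 Results on Unknown Budgets

**Corollary 2.** *Consider the threshold grid.*

*(a) Suppose that $H\ge\sqrt T$. Every learner with $M(0)=O(\sqrt{T\ln H})$ has $M(C)=\Omega\big(\min\{T,\ \sqrt{T\ln H}+C\sqrt{T/\ln H}\}\big)$. Algorithm 1 without capping attains this order for all $C$ simultaneously.*

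*(b) Suppose that $H=2$, and let $\mu(C)=\sqrt T+T\exp(-\sqrt T/C)$. For each single $C$, some learner has $M(0)=O(\sqrt T)$ and $M(C)=O(\mu(C))$. As $T\to\infty$, no learner has $M(C)=O(\mu(C))$ for all $C\ge1$ simultaneously.*

Part (a) says that, on a fine grid, plain feedback unlocking is as robust as its honest regret permits. Part (b) shows that the sum over $C$ in (2) cannot be replaced by separate conditions for each budget.

### 4.3 Results on Multi-Armed Bandits

The order of the lower bound does not require adaptively chosen true errors.

**Proposition 1.** *The bound $\Omega(\Psi)$ holds even if the inputs and true errors are fixed before play. Hence, for every $H$-armed adversarial bandit algorithm and $1\le C\le T$, there are a fixed sequence of losses in $[0,1]$ and an attacker altering at most $C$ observed losses that force expected regret*

$$\Omega\Big(CH\ln\big(1+\sqrt{T/C}\,/H\big)\Big).$$

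Already for two arms, this raises the term $C$ in the lower bound of [6] to $C\ln(1+T/C)$.

## 5 Conclusion

Partial feedback matches full feedback for conformal abstention only while very few ratings are false. The cost of false ratings is governed by the eluder dimension of the abstainers. The price $\Lambda$ determines which regret curves are attainable, and winsorizing the unlocked estimates attains them.

**Limitation.** We prove that the additive term $\sqrt{T\ln H}$ is necessary for threshold grids, but other classes may admit a smaller one. The leading constant of $R^*$ is identified only in the regime of Theorem 4, and we have not optimized the dependence on $\kappa$. The results concern worst-case falsification, and random rating noise may be less costly.

## Appendix A. Preliminaries

**Exponential Weighting.** Let $g_t:\mathcal H\to[0,\infty)$ be arbitrary, and let $p_t(h)\propto\exp(-\eta\sum_{s<t}g_s(h))$. The standard potential argument gives, for every $h$,

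$$\sum_t\langle p_t,g_t\rangle\le\sum_tg_t(h)+\frac{\ln H}\eta+\frac\eta2\sum_t\langle p_t,g_t^2\rangle.\tag{4}$$

**Implicit Exploration [2].** Let $\mathbb E_t$ condition on the past and on $(x_t,e_t)$, so that $\mathbb E_tA_t=q_t$ in Algorithm 1. Let $w_t\in[0,1]$ be determined by this information. Then, with probability at least $1-\delta$,

$$\sum_t\frac{A_tw_t}{q_t+\gamma}\le\sum_tw_t+\frac{\ln(1/\delta)}{2\gamma}.\tag{5}$$

To see this, suppose that $q_t>0$ and put $y=2\gamma w_t/q_t$. Then $2\gamma w_t/(q_t+\gamma)\le y/(1+y/2)\le\ln(1+y)$. Hence

$$\mathbb E_t\exp\Big(\frac{2\gamma A_tw_t}{q_t+\gamma}\Big)\le1+2\gamma w_t\le\exp(2\gamma w_t).$$

This also holds when $q_t=0$. Markov's inequality for the resulting supermartingale gives (5).

## Appendix B. Proofs

### B.1 A Proof of Theorem 1

Call a round *neutral* if its error is a fresh Bernoulli$(\beta)$ variable and its rating is honest. In such a round, $e_t-\beta$ has mean zero given everything decided before the rating.

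**Lemma 1.** *Every learner has $M(C)\ge\kappa C/2$ for $1\le C\le T$, even under full feedback.*

*Proof.* Present $\bar x_1$ throughout. Use rating 1 in the first $C$ rounds, and make the rest neutral. Let $N$ be the expected number of answers in the first $C$ rounds.

If the true errors in those rounds are all 1, the expected regret to $h_\emptyset$ is $(1-\beta)N$. If they are all 0, the expected regret to $\bar h_1$ is $\beta(C-N)$. The larger of the two is at least $\beta(1-\beta)C\ge\kappa C/2$. ∎

**First step: the honest stream.** We will take $K\ge2/\kappa$. By Lemma 1, the terms with $m>T$ in $\Lambda(KM)$ then vanish. So fix $m\le\min\{d,T\}$, and put

$$n=\lfloor T/m\rfloor\ge\frac{T}{2m},\qquad \zeta=\min\{\kappa,\varepsilon/3\},\qquad r=(1+\zeta)\beta<1.$$

The stream has $m$ blocks of $n$ rounds, and block $i$ uses the input $\bar x_i$. Any remaining rounds use $\bar x_m$. The errors $\xi_t$ are independent Bernoulli$(r)$ variables, and all ratings are honest.

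Since $h_\emptyset\in\mathcal H$ and $\alpha\le\beta$, both $\mathbb E\,\mathrm{Reg}_T$ and $\mathbb E\,\mathcal V_T$ are at least

$$Q:=\mathbb E\sum_tA_t(\xi_t-\beta)=\frac\zeta{1+\zeta}\,\mathbb E\sum_tA_t\xi_t.\tag{6}$$

The equality holds because $\xi_t$ is independent of $A_t$. Let $D_i(a,b)$ be the expected number of thumbs-down received at positions $a+1,\dots,b$ of block $i$.

**Second step: hiding a window.**

**Lemma 2.** *Let $0\le a<b\le n$ be integers with $\beta b\ge ra$, and let $1\le C\le T$. If $D_i(a,b)\le(1-\zeta)C$, then*

$$M(C)\ge\zeta(\beta b-ra)-C-\sqrt a/2.$$

*Proof.* The adversary follows the honest stream until the window begins. In the window it sets $e_t=0$ and rates each released answer $\xi_t$. It *switches* after the $C$-th false rating or at the end of the window, whichever comes first. All later rounds are neutral, with input $\bar x_i$. This is a $C$-adversary.

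Couple this run with the honest run by using the same $\xi_t$ and the same randomness for the learner. The learner's observations agree until the switch. Let $E$ be the event that fewer than $C$ thumbs-down are received in the window of the honest run. Markov's inequality gives $\mathbb P(E)\ge\zeta$. The event $E$ is determined at the switch, and on $E$ the whole window has $e_t=0$.

Compare with $\bar h_i$ on $E$ and with $h_\emptyset$ otherwise. This gives

$$\mathrm{Reg}_T\ge\sum_tA_t(e_t-\beta)-\mathbf 1_E\sum_t\bar h_i(x_t)(e_t-\beta).\tag{7}$$

Rounds after the switch contribute zero in expectation to both terms.

In the first term, rounds before the window have nonnegative expectation. Let $N$ count the answers in the window up to the switch. Each of them receives a false rating with probability $r$, so $r\,\mathbb EN\le C$. The first term therefore has expectation at least $-\beta\,\mathbb EN\ge-C$.

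In the second term, earlier blocks contribute zero by (1). On $E$, the first $b$ positions of block $i$ contribute

$$Z+(r-\beta)a-\beta(b-a)=Z-(\beta b-ra),$$

where $Z$ is the sum of $\xi_t-r$ over the first $a$ positions. Since $\mathbb E|Z|\le\sqrt a/2$, taking expectations in (7) proves the lemma. ∎

**Third step: geometric windows.** Put $\sigma=1+\zeta+\zeta^2<2$ and $y_k=n\sigma^{-k}$. For $k\ge1$, let $D_{i,k}=D_i(\lfloor y_k\rfloor,\lfloor y_{k-1}\rfloor)$. These windows are disjoint, and

$$\beta\lfloor y_{k-1}\rfloor-r\lfloor y_k\rfloor\ge\kappa\zeta^2y_k-1.$$

Suppose that $D_{i,k}\le(1-\zeta)C$. Then either $y_k\le1/(\kappa\zeta^2)$, or the window is nonempty and Lemma 2 gives

$$M(C)\ge\kappa\zeta^3y_k-1-C-\frac{\sqrt{y_k}}2\ge\frac{\kappa\zeta^3}2y_k-1-C-\frac1{8\kappa\zeta^3}.$$

By Lemma 1, $1\le C\le2M(C)/\kappa$. In both cases, therefore, $y_k\le K_1M(C)$ for a constant $K_1=K_1(\kappa,\zeta)$.

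Equivalently, $D_{i,k}>(1-\zeta)C$ for every $C$ with $K_1M(C)<y_k$. The maximum of a nonempty set of positive integers is at least its size, so

$$D_{i,k}\ge(1-\zeta)\,\big|\{1\le C\le T:K_1M(C)<n\sigma^{-k}\}\big|.\tag{8}$$

**Fourth step: summation.** For $Y>0$, at least $\ln_+(Y/\sigma)/\ln\sigma$ integers $k\ge1$ satisfy $\sigma^k<Y$. Sum (8) over $i$ and $k$, exchange the sums over $k$ and $C$, and use (6):

$$Q\ge\frac{\zeta(1-\zeta)}{(1+\zeta)\ln\sigma}\ m\sum_{C=1}^T\ln_+\frac n{\sigma K_1M(C)}.$$

Since $\ln\sigma\le\zeta(1+\zeta)$, the leading factor is at least $(1-\zeta)/(1+\zeta)^2\ge1-3\zeta\ge1-\varepsilon$. Also $n/\sigma\ge T/(4m)$. Take $K=\max\{4K_1,2/\kappa\}$ and choose the $m$ that attains $\Lambda(KM)$. ∎

### B.2 A Proof of Theorem 2

For $y>0$, let

$$c(y)=|\{j:u_j\le y\}|,\qquad N_t(h,y)=|\{s\le t:h(x_s)z_s>y\}|.$$

Write $W_t(h)$ for the winsorized sum in $\hat L_t(h)$. Its $j$-th summand exceeds $y$ exactly when $c(y)<j\le N_t(h,y)$. Therefore

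$$W_t(h)=\int_0^\infty\big(N_t(h,y)-c(y)\big)_+\,dy.\tag{9}$$

It follows that $W_t(h)-W_{t-1}(h)=h(x_t)z_t-F_t(h)$, where the amount removed by capping is

$$F_t(h)=h(x_t)\int_0^{z_t}\mathbf 1\big(N_{t-1}(h,y)<c(y)\big)\,dy\ \in\ [0,\,h(x_t)z_t].$$

The first three steps below hold on every sample path.

**First step: the effect of false ratings.** Let $z_t^\circ=A_te_t/(q_t+\gamma)$, and define $N_T^\circ$ from $z^\circ$ as $N_T$ is defined from $z$. We have $z_t>z_t^\circ$ in at most $C^\downarrow$ rounds, so $N_T\le N_T^\circ+C^\downarrow$. By (9),

$$W_T(h)\le\int_0^\infty N_T^\circ(h,y)\,dy+\int_0^\infty(C^\downarrow-c(y))_+\,dy=\sum_th(x_t)z_t^\circ+U(C^\downarrow).\tag{10}$$

**Second step: the cost of capping.** Let $S_y$ be the set of rounds $t$ such that $z_t>y$ and some $h$ has $h(x_t)=1$ and $N_{t-1}(h,y)<c(y)$. We claim that $|S_y|\le d\,c(y)$.

If $c(y)=0$, the set is empty. Otherwise, place the rounds of $S_y$, in time order, into $c(y)$ lists as follows. The rule $h$ witnessing $t\in S_y$ answers fewer than $c(y)$ of the earlier rounds of $S_y$, because each round that it answers is counted in $N_{t-1}(h,y)$. Some list thus contains no round answered by $h$. Append $t$ to that list. Each list, together with its witnesses, satisfies (1) and so has length at most $d$. This proves the claim.

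If $z_t>y$, then $q_t<1/y$ and $y<1/\gamma$. The rules that answer $x_t$ have total weight $q_t$. Hence

$$\sum_t\langle p_t,F_t\rangle\le\int_0^{1/\gamma}\sum_{t\in S_y}q_t\,dy\le d\int_0^{1/\gamma}\frac{c(y)}y\,dy=\Pi.\tag{11}$$

**Third step: exponential weighting.** Let $g_t=\hat L_t-\hat L_{t-1}$. It lies in $[0,z_t]$ for rules that answer $x_t$, and it equals $\beta$ for the others. Since $q_tz_t=A_t\tilde e_t-\gamma z_t\le1$,

$$\langle p_t,g_t\rangle=A_t\tilde e_t-\gamma z_t+\beta(1-q_t)-\langle p_t,F_t\rangle,\qquad\langle p_t,g_t^2\rangle\le z_t+1.$$

Apply (4) with $\eta=2\gamma$. Using (11) and $\sum_tA_te_t\le\sum_tA_t\tilde e_t+C^\uparrow$, we obtain for every $h$

$$\begin{aligned}\sum_tA_t(e_t-\beta)\le{}&W_T(h)-\beta\sum_th(x_t)+\Pi+C^\uparrow\\&+\frac{\ln H}{2\gamma}+\gamma T+2\gamma\sum_tz_t+\beta\sum_t(q_t-A_t).\end{aligned}\tag{12}$$

**Fourth step: concentration.** Put $L=\ln(3/\delta)$. Each of the following statements holds with probability at least $1-\delta/3$.

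- For all $h$, $\sum_th(x_t)z_t^\circ\le\sum_th(x_t)e_t+(\ln H+L)/(2\gamma)$. This is (5) with $w_t=h(x_t)e_t$ and a union bound.
- $2\gamma\sum_tz_t\le2\gamma T+L$. This is (5) with $w_t=1$, since $z_t\le A_t/(q_t+\gamma)$.
- $\beta\sum_t(q_t-A_t)\le\sqrt{TL/2}\le\gamma T+L/(8\gamma)$. This is the Hoeffding–Azuma inequality.

Substitute these bounds and (10) into (12). The terms containing $L$ total $L+5L/(8\gamma)\le2L/\gamma$, which gives the regret bound.

For the SR violation, use (12) with $h=h_\emptyset$. Here $W_T(h_\emptyset)=0$, so (10) is not needed. Then use $\mathcal V_T\le\sum_tA_t(e_t-\beta)+T/\lambda$.

Finally, the parameters do not depend on $\delta$. Integrating the tail replaces $2\ln(3/\delta)$ by $2(1+\ln3)\le8\ln H$. Since $9\ln H/\gamma\le9\sqrt{T\ln H}$, this gives (3). ∎

### B.3 A Proof of Theorem 3

Let $R=\Lambda(\mu)$. If $R\ge T$, the first claim follows from $\mathrm{Reg}_T\le T$. If $R=0$, then $\mu\ge T$, and it suffices to use $\gamma=\sqrt{\ln H/T}$ without capping. Otherwise set

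$$\gamma=\max\Big\{\frac{\varepsilon R}T,\sqrt{\frac{\ln H}T}\Big\},\qquad u_j=\begin{cases}\min\{1/\gamma,\ d\mu(j)/(\varepsilon R)\}&\text{if }j\le R/d,\\1/\gamma&\text{otherwise.}\end{cases}$$

The caps are nondecreasing, and $\ln(1/(\gamma u_j))\le\ln_+(T/(d\mu(j)))$. Thus $\Pi\le R$, and (3) gives $M(C)\le R_\mu+U(C)+C$. This proves the bound on $M(0)$. For $C\ge1$ there are three cases.

- If $\mu(C)\ge T/3$, then $M(C)\le T\le3\mu(C)$ directly.
- If $C\le R/d$, then $U(C)\le Cd\mu(C)/(\varepsilon R)\le\mu(C)/\varepsilon$.
- Otherwise let $m=\min\{d,\lfloor T/(3\mu(C))\rfloor\}\ge1$. For this $m$, each of the first $C$ summands in (2) is at least 1, so $mC\le R<dC$. Hence $m<d$, which implies $m\ge T/(6\mu(C))$. Therefore
$$U(C)\le\frac{CT}{\varepsilon R}\le\frac T{\varepsilon m}\le\frac{6\mu(C)}\varepsilon.$$

For the last claim, take $\mu=KM'$ with $K$ from Theorem 1. Then $\Lambda(\mu)\le M'(0)/(1-\varepsilon)$, and $(1+4\varepsilon)/(1-\varepsilon)\le1+10\varepsilon$. For $C\ge1$, also use $M'(0)\le M'(C)$ and $C\le2M'(C)/\kappa$. ∎

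### B.4 A Proof of Theorem 4

**Upper bound.** Suppose first that $T\ge Cd^2$. Take $\gamma=\max\{Cd/T,\sqrt{\ln H/T}\}$. Let $u_j=\min\{d,1/\gamma\}$ for $j\le C$, and $u_j=1/\gamma$ otherwise. Then $\Pi\le Cd\ln(T/(Cd^2))$ and $U(C)\le Cd$, so (3) gives

$$R^*(C)\le13\sqrt{T\ln H}+Cd\Big(6+\ln\frac T{Cd^2}\Big).\tag{13}$$

If $T<Cd^2$, take $\gamma=\sqrt{\max\{C,\ln H\}/T}$ without capping. Then (3) gives $R^*(C)\le13\sqrt{T\ln H}+6\sqrt{CT}$.

In both cases the last term is at most $11\Psi$. Indeed, with $y=\sqrt{T/C}/d$, we have $6+2\ln y\le11\ln(1+y)$ for $y\ge1$, and $6y\le11\ln(1+y)$ for $y\le1$.

**Lower bound.** Fix a learner and $m\le d$, and put $v=M(C)/(mC)$ and $\theta=T/(Cm^2)$. We have $M(j)\le M(C)$ for $0\le j\le C$. Keeping only the first $C$ summands in Theorem 1 gives

$$v\ge c\ln\frac\theta{Kv},\qquad\text{where } c=1-\varepsilon.\tag{14}$$

Thus $1+\theta\le1+Kv\exp(v/c)\le\exp((K+1/c)v)$. Taking $\varepsilon=1/2$ gives $M(C)=\Omega(mC\ln(1+\theta))$.

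Choose $m=\min\{d,\lfloor\sqrt{T/C}\rfloor\}$, so that $\theta\ge1$. If $m=d$, then $mC\ln(1+\theta)\ge\Psi$. Otherwise $mC\ge\sqrt{CT}/2\ge\Psi/2$. In both cases $M(C)=\Omega(\Psi)$.

**Leading constant.** Take $m=d$, so that $\theta\to\infty$, and fix any $\varepsilon\in(0,1)$. For every learner, either $v\ge\ln\theta$, or (14) gives

$$v\ge(1-\varepsilon)(\ln\theta-\ln K-\ln\ln\theta).$$

Since $\varepsilon$ is arbitrary, $R^*(C)\ge(1-o(1))Cd\ln\theta$. Inequality (13) matches this, because $\sqrt{T\ln H}=o(\Psi)$ and $\Psi=O(Cd\ln\theta)$. ∎

### B.5 Proofs of Corollaries 1 and 2

**The honest lower bound.** We recall the block argument of [17]. It shows that $M(0)=\Omega(\sqrt{T\ln H})$ on the grid, even under full feedback.

Use neutral rounds throughout. Take $k=\min\{T,\lfloor\log_2H\rfloor\}\ge(\ln H)/2$ blocks of length $n=\lfloor T/k\rfloor$, and start with $2^k$ consecutive thresholds. In each block, present the score equal to the largest threshold in the lower half of the remaining ones. The lower half answers and the upper half abstains. Let $S$ be the sum of $e_t-\beta$ over the block. Keep the lower half if $S<0$, and the upper half otherwise.

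The learner's sum $\sum_tA_t(e_t-\beta)$ has mean zero. The corresponding sum for the surviving threshold has mean $-k\,\mathbb E|S|/2$. We have $\mathbb ES^2\ge\kappa n/2$ and $\mathbb ES^4\le3n^2$. By Hölder's inequality,

$$\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}=\Omega(\sqrt n).$$

The expected regret is therefore $\Omega(\sqrt{kT})$.

**Corollary 1.** For partial feedback, combine this bound with Theorem 4 and $d=H-1$. For full feedback, the lower bound follows from this bound and Lemma 1. For the upper bound, run exponential weighting on the ratings. Its true regret exceeds its regret on the ratings by at most $C$, since $|(A_t-h(x_t))(e_t-\tilde e_t)|\le\mathbf 1(e_t\ne\tilde e_t)$. ∎

**Corollary 2(a).** We have $M(C)\ge M(0)=\Omega(\sqrt{T\ln H})$. Apply Theorem 1 with $\varepsilon=1/2$. If $M(C)>T/(3K)$, the claim holds.

Otherwise let $m=\min\{d,\lfloor T/(3KM(C))\rfloor\}$. The theorem gives $mC\le2M(0)$. Since $d\ge\sqrt T/2$ and $M(C)=\Omega(\sqrt T)$, we have $m=\Omega(T/M(C))$. Hence

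$$M(C)=\Omega\big(CT/M(0)\big)=\Omega\big(C\sqrt{T/\ln H}\big).$$

The upper bound follows from $\mathrm{Reg}_T\le T$ and from (3) with $\gamma=\sqrt{\ln H/T}$ and $u_j=1/\gamma$. ∎

**Corollary 2(b).** Here $d=1$. For a single $C$, consider the function equal to $T\exp(-\sqrt T/C)$ on $\{1,\dots,C\}$ and to $T$ afterwards. Its price is $\sqrt T$. Theorem 3 gives the first claim, because $C\le3\mu(C)$.

Now suppose that $M(C)\le K_2\,\mu(C)$ for all $C\ge1$, with a constant $K_2\ge1$. Take $K$ from Theorem 1 with $\varepsilon=1/2$, and consider the range

$$\frac{2\sqrt T}{\ln T}\le C\le\frac{\sqrt T}{2\ln(2KK_2)}.$$

In this range $\mu(C)\le2T\exp(-\sqrt T/C)$, and therefore $\ln(T/(KM(C)))\ge\sqrt T/(2C)$. Summing over the range gives $M(0)=\Omega(\sqrt T\ln\ln T)$. For large $T$, this contradicts $M(0)\le K_2\,\mu(1)=O(\sqrt T)$. ∎

### B.6 A Proof of Proposition 1

In this proof, $M$ is the profile over adversaries whose inputs and true errors are fixed in advance. Replace neutral rounds by rounds with the constant error $e_t=\beta$. Lemma 1 still holds. Use the honest stream of Appendix B.1 with $r=1$, so that $M(0)$ is at least $\kappa$ times the expected number of answers on it.

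Given a window $(a,b]$ of block $i$, fix the true errors to be 1 before it, 0 inside it, and $\beta$ after it. The attacker rates the first $C$ answers in the window as 1 and is otherwise honest. On every path, the regret to $\bar h_i$ is at least $\beta$ times the number of abstentions in the window, minus $a$.

Suppose that $D_i(a,b)\le C/2$. By the coupling in Lemma 2 and Markov's inequality, the learner answers fewer than $C$ times in the window with probability at least $1/2$. Hence

$$M(C)\ge\frac\beta2(b-a-C)-a.$$

Use the geometric windows with $\sigma=1+4/\kappa$. Then $a\le y_k$ and $b-a\ge4y_k/\kappa-1$, so $M(C)\ge y_k-C$. By Lemma 1, $y_k\le(1+2/\kappa)M(C)$.

Thus (8) holds with $1/2$ in place of $1-\zeta$ and with $K_1=1+2/\kappa$. Summing it as in Appendix B.1 gives

$$M(0)\ge c\,\Lambda(KM),\qquad\text{where } c=\frac\kappa{2\ln\sigma}\ \text{ and }\ K=2\sigma K_1.$$

So (14) holds with these constants, and the argument following it gives $M(C)=\Omega(\Psi)$.

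Finally, an $H$-armed bandit algorithm defines a learner on the threshold grid with $\beta=1/2$. Its arms are the thresholds. It receives the loss $\tilde e_t$ when the chosen threshold answers, and $\beta$ otherwise. Its regret on the true losses is $\mathrm{Reg}_T$, and each false rating alters one observed loss. The bound with $d=H-1$ therefore applies to it. ∎
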